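# RMSprop can diverge with every hyper-parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

RMSprop and Adam are said to converge to a bounded region once $\beta_2$ exceeds a problem-dependent threshold. The theorems behind this statement bound the gradient at the best iterate. We ask whether the algorithm stays in the region that it reaches, and show that it need not. We construct one smooth two-dimensional problem with bounded variance on which the loss tends to infinity and the gradient norm is unbounded for every $\beta_2\in(0,1)$, every $\beta_1\le\beta_2$, every initialization and every data order. For large $\beta_2$ we determine how large the gradient of RMSprop can be at epoch $k$: of order $(1-\beta_2)k^{1/4}$ in general, and of order $\sqrt{\log k}$ for realizable problems.

Convexity changes the answer. The loss can still diverge for every $\beta_2$, but we prove that the gradient does remain in a bounded region. The radius of this region is $O(1-\beta_2)$ when every coordinate is noisy. Otherwise it can be as large as $(1-\beta_2)^{2^{2-d}}$ in dimension $d$, up to a factor polynomial in $d$.

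## 1 Introduction

Reddi et al. (2018) showed that for each $\beta_2$ there is a problem on which RMSprop fails. Shi et al. (2021) answered by exchanging the quantifiers: fix the problem first, and then take $\beta_2$ close to 1. They worked under the following assumption, which deliberately allows unbounded gradients.

**Assumption 1.1.** *The function $f=\sum_{j=0}^{n-1}f_j$ on $\mathbb R^d$ is bounded below by $f^*$, each $\nabla f_j$ is $L$-Lipschitz, and*
$$\sum_{j=0}^{n-1}\|\nabla f_j(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0. \tag{1}$$

Norms are Euclidean, and we take $D_1\ge1/n$ without loss of generality. A problem is *realizable* if $D_0=0$.

Shi et al. proved that for large $\beta_2$ the smallest gradient along the run falls to a level that vanishes as $\beta_2\to1$ or $D_0\to0$. They interpreted this as a phase transition from divergence to non-divergence, in which the iterates end up confined to a small region. Zhang et al. (2022; 2026) extended the theorem and its interpretation to Adam.

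A bound on the smallest gradient shows that the region is *visited*. Confinement is a statement about all late iterates, and it is what matters to a user who keeps the final one. This leads to our question.

> **Question:** For a fixed problem and a large enough $\beta_2$, does RMSprop stay in the region that it reaches?

Most of our examples have the form
$$f_j=\tfrac13f+\zeta_j\,\xi,\qquad(\zeta_0,\zeta_1,\zeta_2)=(2,-1,-1), \tag{2}$$
where $\xi$ has a bounded gradient. They satisfy (1) with $D_1=1/3$ and $D_0=6\sup\|\nabla\xi\|^2$. In the main example $\xi$ is linear, so the noise does not depend on $x$.

### 1.1 Main Contributions

- **Some problems have no proper hyper-parameter.** On one fixed problem, the loss diverges and the gradient is unbounded for all $\beta_2\in(0,1)$ and $\beta_1\le\beta_2$. On a second problem, with convex components, the loss diverges for all of them (Theorem 4.1). To our knowledge, earlier examples of divergence either choose the problem after $\beta_2$ or require $\beta_2$ to lie below a threshold.
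- **Sharp growth rates.** We give matching upper and lower bounds on the growth of the last-iterate gradient, for both non-realizable and realizable problems (Theorem 4.2).
- **Confinement for convex objectives.** We bound the last-iterate gradient without strong convexity, bounded gradients or bounded iterates (Theorem 4.3). We also show that the radius can shrink far more slowly with $1-\beta_2$ than the best-iterate bound suggests (Theorem 4.4).

## 2 Preliminaries

**Algorithm 1** (Shuffled Adam; RMSprop is the case $\beta_1=0$).

```
Input: x, m, and v > 0
for epoch k = 1, 2, ... do
    for each j in {0, ..., n-1}, in some order, do
        g = ∇f_j(x)
        m = β1 m + (1 - β1) g
        v = β2 v + (1 - β2) g∘g
        x = x - η_k m / (√v + ε)
```

Operations on vectors are coordinate-wise. Throughout,
$$0<\beta_2<1,\qquad 0\le\beta_1\le\beta_2,\qquad \epsilon\ge0,\qquad \eta_k=\eta/\sqrt k.$$
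This is the step size schedule of Shi et al.

A *run* is specified by $\eta>0$, the initial state, and the order used in each epoch. Statements about every run therefore cover random shuffling and cyclic order alike.

Let $x_k$ be the iterate at the start of epoch $k$, and write
$$\delta=1-\beta_2,\qquad G_k=\|\nabla f(x_k)\|,\qquad S_k=\sum_{i<k}\eta_i\sim2\eta\sqrt k .$$
Our upper bounds use the constants
$$a=\sqrt{D_1/n},\qquad \sigma=\sqrt{D_0/n}+\epsilon,\qquad b=5n^2\sqrt d\,\delta .$$
We call $\beta_2$ *large* if $ab\le1/4$, that is, if
$$1-\beta_2\le\frac1{20\,n^{3/2}\sqrt{dD_1}}. \tag{3}$$
In estimates for $k\to\infty$, the constants in $O(\cdot)$ may depend on the problem, the hyper-parameters and the run.

### 2.1 Related Work

One line of work proves guarantees for constant $\beta_2$ on non-convex problems (Shi et al., 2021; Défossez et al., 2022; Zhang et al., 2022; 2026). These results control the minimum or an average of the gradient norms, and our examples do not contradict them. Lemmas A.2 and A.3 below follow the strategy of Shi et al. and Zhang et al., which is to show that $v$ is nearly constant during an epoch.

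A second line gives counter-examples. The pattern of one large gradient against several small ones in (2) is due to Reddi et al. (2018). Heilman & Mohanty (2026) use a family of three-periodic examples on an interval to obtain non-zero average regret for all $(\beta_1,\beta_2)$. Shi et al. and Zhang et al. give unconstrained examples that diverge to infinity when $\beta_2$ is small.

The last-iterate results known to us need more structure. Barakat & Bianchi (2021) let $\beta_2$ tend to 1. Dereich & Jentzen (2024) show that Adam follows a biased vector field, and obtain convergence to its zero under a coercivity-type condition. Dimitrieski et al. (2026) and Loh et al. (2026) find trapping regions for full-batch RMSprop on strongly convex and on quadratic losses. Tadić & Doucet (2017) bound the limiting gradient of biased gradient methods when the iterates remain bounded.

We borrow three further ideas. The monotonicity argument in Lemma A.4 is that of Zames & Falb (1968). Theorem 4.1(b) uses the classical fact that a convex function can have small gradients far above its minimum; see Auslender & Crouzeix (1989). Lemma C.1 is in the spirit of the dimension-dependent length bounds for descent curves of Manselli & Pucci (1991), but it bounds a different quantity.

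## 3 What a large $\beta_2$ cannot prevent

Consider (2) at a point where $\nabla f=0$. The gradient $2\nabla\xi$ inflates $v$ at the moment it is used, so it is discounted more than the two gradients $-\nabla\xi$. Measured in the time $S_k$, the iterate of RMSprop therefore drifts at a speed of order $\delta$. A larger $\beta_2$ weakens this drift, but the drift can still climb any slope much smaller than $\delta$.

The gradient is small during such a climb, so a best-iterate bound is satisfied. Meanwhile the loss can rise by about $\delta^2S_k$. A smooth function can release a height $H$ over a cliff of slope $\sqrt{LH}$, and this gives the rate $\delta k^{1/4}$.

Any fixed ramp is too steep to climb when $\delta$ is small enough. To handle all $\beta_2$ at once, we use two coordinates. One of them never meets an uphill slope, and as it advances it removes the steeper ramps from the path of the other.

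A convex function has no such cliffs. Its gradient can still grow along a descent path, but only by turning to a direction that it has not used before. In fixed dimension these directions run out.

| Setting | General $f$ | Convex $f$ |
|---|---|---|
| non-realizable | peaks of order $\delta k^{1/4}$ (Thm. 4.2) | bounded (Thms. 4.3, 4.4) |
| realizable | peaks of order $\sqrt{\log k}$ (Thm. 4.2) | tends to 0 (Thm. 4.3) |

Table 1: Worst-case behavior of the last-iterate gradient norm $G_k$ for RMSprop with large $\beta_2$ and $\epsilon=0$.

## 4 Divergence and Convergence Results

We begin with general objectives and then turn to convex ones. All proofs are in the appendix.

### 4.1 General Objectives

**Theorem 4.1.** *(no proper hyper-parameter) There are two $C^\infty$ problems with $n=3$ and $d=2$, each satisfying Assumption 1.1 and attaining its minimum, with the following property. For all $\beta_2\in(0,1)$, $\beta_1\in[0,\beta_2]$ and $\epsilon\ge0$, and for every run, there is $c>0$ such that:*

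*(a) On the first problem,*
$$f(x_k)\ge\frac{c\sqrt k}{\log k}\ \text{ for all large }k,\qquad G_k\ge\frac{c\,k^{1/4}}{\sqrt{\log k}}\ \text{ for infinitely many }k.$$

*(b) On the second problem, whose components are convex and have bounded gradients, $f(x_k)\ge c\sqrt k$ for all large $k$.*

**Remark 1.** Multiplying all $f_j$ by a constant only rescales $\epsilon$, $m$ and $v$. Hence $L$ and $D_0$ can be made arbitrarily small.

The next result shows that the gradient growth in (a) is the fastest possible for large-$\beta_2$ RMSprop, up to the logarithm.

**Theorem 4.2.** *(sharp growth of the last iterate) Consider RMSprop.*

*(a) Under Assumption 1.1 and (3), every run satisfies $\liminf_kG_k\le4b\sigma$ and*
$$G_k^2\le4nL\eta\,b^2\sigma\sqrt k+O(\log k).$$

*(b) Let $\epsilon=0$. For all $\beta_2$, $L>0$ and $D_0>0$ there is a problem with $n=3$, $d=1$ and $D_1=1/3$ on which every run satisfies*
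$$\limsup_k\frac{G_k^2}{\sqrt k}\ge c\,L\eta\,\delta^2\sqrt{D_0},$$
*where $c>0$ is an absolute constant.*

*(c) Let $\epsilon=0$. For all $\beta_2$, $\eta$ and initial states there is a realizable problem with $n=d=1$ on which $\limsup_kG_k^2/\log k>0$.*

**Remark 2.** Part (b) matches the first term in (a) up to an absolute constant, in each of $k,\delta,L,\eta$ and $D_0$. Part (c) matches the order of the second term. In particular, even full-batch RMSprop need not drive the last-iterate gradient to zero with this schedule.

### 4.2 Convex Objectives

Write $s_l(x)=\big(\frac1n\sum_j(\partial_lf_j(x))^2\big)^{1/2}$ for the root mean square gradient in coordinate $l$.

**Theorem 4.3.** *(convexity confines the gradient) Suppose that Assumption 1.1 and (3) hold and that $f$ is convex. The components need not be convex. Then every run of RMSprop satisfies the following.*

*(a) $\limsup_kG_k\le C\sigma$. The constant $C$ depends only on $n,d,D_1$ if $\epsilon>0$, and also on $\beta_2$ if $\epsilon=0$. In particular, $G_k\to0$ when $D_0=\epsilon=0$.*

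*(b) If $s_l(x)\ge s_*>0$ for all $l$ and $x$, then $\limsup_kG_k\le C'\delta\sigma$, where $C'$ depends only on $n,d,D_1$ and $\sigma/s_*$.*

These radii do not depend on $L$, $\eta$ or the starting point. They cannot be derived from a bound on the loss, because Theorem 4.1(b) shows that there is none.

In part (b) the last iterate has the same order in $\delta$ as the best-iterate bound. Without noise in every coordinate, this fails as soon as $d=3$.

**Theorem 4.4.** *(the region can shrink very slowly) Let $d\ge3$ and $\delta\le1/(4000\,d(d+1))$. There are $\epsilon_0>0$ and a problem with convex $f$, $n=3$, $D_1=1/3$ and $D_0=12$ such that every run of RMSprop with $0\le\epsilon\le\epsilon_0$ satisfies*
$$\limsup_kG_k\ge c\,d^{-5}\,\delta^{\,2^{2-d}},$$
*where $c>0$ is an absolute constant.*

**Remark 3.** For small $\delta$, take $d=2+\lceil\log_2\log_2(1/\delta)\rceil$. The best iterate then has gradient $O(\delta\sqrt{\log\log(1/\delta)})$. Yet the run returns infinitely often to gradients of order at least $(\log\log(1/\delta))^{-5}$.

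**Remark 4.** Theorems 4.3(a) and 4.4 do not match. We do not know whether the worst-case radius tends to zero with $\delta$ in each fixed dimension. Our constants $C$ and $C'$ grow at least doubly exponentially in $d$, and we have not tried to optimize them.

## 5 Conclusion

Choosing $\beta_2$ after the problem guarantees that RMSprop visits points with small gradient. It does not guarantee non-divergence: on some problems the loss tends to infinity and the gradient is unbounded for every $\beta_2$. We found the worst-case growth rates of the gradient, and showed that convexity restores a bound on the gradient but not on the loss. The exact radius in the convex case and the extension of our upper bounds to $\beta_1>0$ remain open.

## A Basic estimates

Number the individual steps by $t\ge1$, and let $j_t$ be the index used at step $t$. In each coordinate, $v_t\ge\delta\beta_2^rg_{t-r}^2$ and $v_t\ge\beta_2^tv_0$. Since $\beta_1<\sqrt{\beta_2}$, the ratio $|m_t|/\sqrt{v_t}$ is bounded along each run. For RMSprop it is at most $\delta^{-1/2}$.

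Hence the steps in epoch $k$ have length $O(\eta_k)$, and
$$\|x_k\|=O(\sqrt k),\qquad |G_{k+1}-G_k|=O(\eta_k).$$
We write $U_k=(x_k-x_{k+1})/\eta_k$.

### A.1 Freezing the iterate

Extend the sequence of orders arbitrarily to epochs $k\le0$. Given $k$, define the *frozen* quantities
$$\bar g_t=\nabla f_{j_t}(x_k),\qquad\bar m_t=(1-\beta_1)\sum_{r\ge0}\beta_1^r\bar g_{t-r},\qquad\bar v_t=\delta\sum_{r\ge0}\beta_2^r\bar g_{t-r}^2 .$$

**Lemma A.1.** *Fix $N$. For all steps $t$ in epochs $k,\dots,k+N-1$, both $m_t-\bar m_t$ and $\sqrt{v_t}-\sqrt{\bar v_t}$ are $O(\eta_k)$.*

*Proof.* For $r\le t/2$, step $t-r$ starts within distance $O((r+1)\eta_k)$ of $x_k$. Thus $g_{t-r}-\bar g_{t-r}=O((r+1)\eta_k)$. The gradients with $r>t/2$ and the initial values have size $O(\sqrt k)$, and their total weight is exponentially small in $k$. Apply the triangle inequality in weighted $\ell^1$ for $m$, and in weighted $\ell^2$ for $\sqrt v$. ∎

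### A.2 Descent

**Lemma A.2.** *Let $\beta_1=0$ and $n\delta\le1/4$. There is a constant $C_0$ such that, for large $k$ and every $l$ with $s_l(x_k)\ge C_0\eta_k$,*
$$\Big|U_{k,l}-\frac{\partial_lf(x_k)}{s_l(x_k)+\epsilon}\Big|\le5n^2\delta .$$

*Proof.* Work in coordinate $l$. Put $s=s_l(x_k)$ and let $t$ be a step of epoch $k$. The current epoch contributes between $0$ and $n\delta s^2$ to $\bar v_t$. The $q$-th preceding epoch contributes between $n\delta s^2\beta_2^{(q+1)n}$ and $n\delta s^2\beta_2^{(q-1)n}$. Since $n\delta\beta_2^n\le1-\beta_2^n\le n\delta$, summation gives
$$1-2n\delta\le\beta_2^{2n}\le\bar v_t/s^2\le n\delta+\beta_2^{-n}\le1+3n\delta .$$
So $|\sqrt{\bar v_t}-s|\le2n\delta s\le s/2$, and
$$\Big|\frac1{\sqrt{\bar v_t}+\epsilon}-\frac1{s+\epsilon}\Big|\le\frac{4n\delta}s .$$

Over the epoch, $\sum_t\bar g_t=\partial_lf(x_k)$ and $\sum_t|\bar g_t|\le ns$. The sum of the frozen updates is therefore within $4n^2\delta$ of $\partial_lf(x_k)/(s+\epsilon)$. By Lemma A.1, passing to the true updates costs $O(\eta_k/s)$. This is at most $n^2\delta$ if $C_0$ is large. ∎

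**Lemma A.3.** *Under Assumption 1.1 and (3), RMSprop satisfies*
$$f(x_{k+1})\le f(x_k)-\eta_k\big(\Phi(G_k)-b^2\sigma\big)+O(\eta_k^2),\qquad\Phi(G)=\frac{G^2}{2(aG+\sigma)}, \tag{4}$$
*with $\Phi(0)=0$. Moreover, for each $R>0$ with $R\ge4b\sigma$ and all large $k$,*
$$G_k\ge R\quad\Longrightarrow\quad f(x_k)-f(x_{k+1})\ge\tfrac12\eta_k\Phi(G_k), \tag{5}$$
*and $G_k<R$ infinitely often.*

*Proof.* Since $a\ge1/n$, condition (3) gives $n\delta\le1/20$. By (1), $s_l(x_k)+\epsilon\le aG_k+\sigma$.

If $s_l(x_k)<C_0\eta_k$, then $|\partial_lf(x_k)|\le ns_l(x_k)$ shows that both $\partial_lf(x_k)U_{k,l}$ and $(\partial_lf(x_k))^2/(s_l(x_k)+\epsilon)$ are $O(\eta_k)$. Here we read $0/0$ as $0$. Applying Lemma A.2 to the other coordinates gives
$$\langle\nabla f(x_k),U_k\rangle\ge\frac{G_k^2}{aG_k+\sigma}-bG_k-O(\eta_k).$$
Using $ab\le1/4$ and $b\sigma G\le G^2/4+b^2\sigma^2$, we have
$$\frac{G^2}{aG+\sigma}-bG=\frac{(1-ab)G^2-b\sigma G}{aG+\sigma}\ge\Phi(G)-b^2\sigma .$$
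Since $\nabla f$ is $nL$-Lipschitz, (4) follows.

The function $\Phi$ is increasing, and $\Phi(4b\sigma)\ge4b^2\sigma$. This gives (5). If $G_k\ge R$ for all large $k$, then (5) would force $f(x_k)\to-\infty$, which is impossible. ∎

### A.3 Drift

**Lemma A.4.** *Consider a problem of the form (2) with Lipschitz gradients. Fix $\omega>0$ and $\theta\in(0,3/4]$. There is $\gamma\in(0,1)$, depending only on $\beta_1,\beta_2$ and $\epsilon/\omega$, with the following property. For every sufficiently large $N$ and then all large $k$, if $\partial_l\xi(x_k)=\omega$, then:*

*(a) $\partial_lf(x_k)\le\gamma\omega$ implies $x_{k+N,l}-x_{k,l}\ge\gamma(S_{k+N}-S_k)$;*

*(b) $0\le\partial_lf(x_k)\le\theta\omega$ implies $x_{k+N,l}-x_{k,l}\ge-2\theta(S_{k+N}-S_k)$.*

*If $\beta_1=0$ and $\epsilon\le\omega$, one can take $\gamma=\delta/1000$.*

*Proof.* By scaling, assume $\omega=1$. Put $h=\partial_lf(x_k)/3$ and $e_t=\zeta_{j_t}$, so that $\bar g_t=h+e_t$ in coordinate $l$.

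Both values of $e_t$ occur in any six consecutive steps, and $\max(|h+2|,|h-1|)\ge1+|h|$. Hence $\bar v_t\ge\delta\beta_2^5(1+|h|)^2$. Lemma A.1 and $\eta_{k+N}/\eta_k\to1$ now give, uniformly in $h$,
$$x_{k+N,l}-x_{k,l}=-\eta_k\,(\Sigma+o(1)),\qquad\Sigma=\sum_t\frac{\bar m_t}{\sqrt{\bar v_t}+\epsilon}.$$
The sum runs over the $3N$ steps of the block. It suffices to prove $\Sigma\le-2\gamma N+O(1)$ for (a) and $\Sigma\le\frac43\theta N+O(1)$ for (b). In the rest of this proof, $O(1)$ is independent of $N$, $h$ and $k$.

*Case $h\le-1/2$.* Here $|h+2|\le\sqrt{\bar v_t}\le1-h$. Put
$$\vartheta=\frac{1-h}{1-h+\epsilon}\in\Big[\frac1{1+\epsilon},1\Big].$$
For any lag $r$, the ratio $\bar g_{t-r}/(\sqrt{\bar v_t}+\epsilon)$ is at most $\vartheta$ when $e_{t-r}=2$, and at most $-\vartheta$ when $e_{t-r}=-1$. The block shifted by $r$ contains at least $N-1$ complete epochs. Summing over $t$ and averaging over $r$ gives
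$$\Sigma\le-N/(1+\epsilon)+O(1). \tag{6}$$

*Case $-1/2\le h\le1/4$.* Let $\mu_t,\nu_t\in[-1,2]$ be the exponential moving averages of $e_t$ with parameters $\beta_2$ and $\beta_1$, respectively. Since $e_t^2=e_t+2$,
$$\bar m_t=h+\nu_t,\qquad\bar v_t=h^2+2+(2h+1)\mu_t .$$
On $[-1,2]$ define
$$\phi(\mu)=\frac1{\sqrt{h^2+2+(2h+1)\mu}+\epsilon},\qquad\psi(\mu)=\phi(0)-\phi(\mu).$$
The square root lies in $[3/4,9/4]$. With $E=9/4+\epsilon$ we get
$$1/E\le\phi\le4/3,\qquad \psi'\ge\lambda:=\frac{2(2h+1)}{9E^2}\ge0 .$$
Sums of $e_t$ over intervals are bounded, so $\sum_t\nu_t=O(1)$ and
$$\Sigma=h\sum_t\phi(\mu_t)-\sum_t\nu_t\psi(\mu_t)+O(1).$$

Substituting $e_t=(\mu_t-\beta_2\mu_{t-1})/\delta$ into the definition of $\nu_t$ gives
$$\nu_t=\mu_t+\sum_{r\ge1}w_r(\mu_t-\mu_{t-r}),\qquad w_r=\frac{(1-\beta_1)(\beta_2-\beta_1)\beta_1^{r-1}}\delta\ge0 .$$
Let $\Psi$ be a primitive of $\psi$. Then $\mu\psi(\mu)\ge\lambda\mu^2$, and
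$$(\mu-\mu')\psi(\mu)\ge\Psi(\mu)-\Psi(\mu')+\tfrac\lambda2(\mu-\mu')^2 .$$
The differences of $\Psi$ telescope, and $\sum_rrw_r<\infty$. Therefore
$$\sum_t\nu_t\psi(\mu_t)\ge\lambda\sum_t\Big[\mu_t^2+\frac{w_1}2(\mu_t-\mu_{t-1})^2\Big]-O(1).$$

Since $|\mu_t-\beta_2\mu_{t-1}|\ge\delta$, we have $\mu_t^2+\mu_{t-1}^2\ge\delta^2/2$. So the brackets sum to at least $3N\kappa_0-O(1)$ with $\kappa_0=\delta^2/4$.

If $\beta_1=0$, then $w_1=\beta_2/\delta$ and $1\le|e_t|\le|\mu_t|+w_1|\mu_t-\mu_{t-1}|$. One of the last two terms is at least $1/2$, so every bracket is at least $\delta/8$. In this case we take $\kappa_0=\delta/8$.

In both cases,
$$\Sigma\le h\sum_t\phi(\mu_t)-3\lambda\kappa_0N+O(1). \tag{7}$$

Part (b) follows from (7), because $0\le h\le\theta/3$ and $\phi\le4/3$.

For (a), take any $\gamma\le\kappa_0/(10E^2)$. There are three ranges of $h$.

- If $h\le-1/2$, use (6).
- If $-1/2\le h\le-1/4$, then (7) gives $\Sigma\le-3N/(4E)+O(1)$.
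- If $-1/4\le h\le\gamma/3$, then (7) gives $\Sigma\le\big(\frac43\gamma-\frac{\kappa_0}{3E^2}\big)N+O(1)$.

Each bound is at most $-2\gamma N+O(1)$. For $\beta_1=0$ and $\epsilon\le1$, the choice $\gamma=\delta/1000$ is admissible. ∎

## B Proofs for general objectives

Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\ge1$ on $[1/3,2/3]$.

### B.1 Proof of Theorem 4.1

Write $x=(y,z)$ and use (2) with $\xi=y+z$. Both objectives below satisfy $\partial_zf\le0$ everywhere. Lemma A.4(a), applied to consecutive blocks, then gives $z_k\ge\gamma S_k-O(1)$. Together with $\|x_k\|=O(\sqrt k)$, this shows that $z_k$ has order exactly $\sqrt k$.

**(a)** Put $Z_i=4^i$, $Y_i=4^i/\sqrt i$ and $H_i=4^i/i$, and define
$$f(y,z)=\sum_{i\ge1}H_i\,\chi\Big(\frac y{Y_i}-1\Big)\Big[1-\chi\Big(\frac{z-Z_i}{\sqrt{H_i}}\Big)\Big].$$
The sum is locally finite, $f\ge0$, $f(0,0)=0$ and $\partial_zf\le0$.

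The ramps $[Y_i,2Y_i]$ are disjoint, and so are the cliffs $[Z_i,Z_i+\sqrt{H_i}]$. Hence at each point at most one term contributes to any given partial derivative of order one or two. The second derivatives of term $i$ have orders $H_i/Y_i^2$, $\sqrt{H_i}/Y_i$ and $1$, which are all bounded. So Assumption 1.1 holds.

The $y$-derivative of term $i$ is at most $\|\chi'\|_\infty/\sqrt i$, and it vanishes for $z\ge2Z_i$. Thus $\sup_y\partial_yf(y,z)\to0$ as $z\to\infty$. In particular $\partial_yf(x_k)\le\gamma$ for all large $k$, and Lemma A.4(a) gives $y_k\ge\gamma S_k-O(1)$.

So $y_k/z_k$ is eventually bounded below by a positive constant. Since $Y_i/Z_i\to0$, for all large $i$ we have
$$z_k\ge Z_{i-1}\quad\Longrightarrow\quad y_k\ge2Y_i .$$

For large $k$, choose $i$ with $Z_{i-1}<z_k\le Z_i$. Then $f(x_k)\ge H_i\ge c\sqrt k/\log k$.

The steps tend to zero, so for every large $i$ some $z_k$ lies in the middle third of the $i$-th cliff. At that epoch, $G_k\ge\sqrt{H_i}\ge ck^{1/4}/\sqrt{\log k}$.

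**(b)** Let
$$\rho(y,z)=\sqrt{1+y^2+z^2}-z,\qquad \Theta(u)=\int_0^u\chi(w-1)\,dw,\qquad f=\Theta\circ\rho .$$
The function $\rho$ is convex and $\Theta$ is convex and non-decreasing. Both have bounded first and second derivatives. So $f$ and all $f_j$ are convex, with bounded Lipschitz gradients. Moreover $f\ge0=f(0,0)$, $f\ge\rho-2$ and $\partial_zf\le0$.

For $z>0$ we have $\partial_yf\le\max(y,0)/z$, and $z_k\ge\gamma S_k/2$ for large $k$. Lemma A.4(a) therefore applies to $y$ whenever $y_k\le\gamma^2S_k/2$. Thus $y_k-\gamma^2S_k/2$ increases over any late block at whose start it is non-positive. It changes by $o(1)$ within every block, so it is bounded below.

Hence $y_k$ and $z_k$ both have order $\sqrt k$, and for large $k$
$$f(x_k)\ge\frac{y_k^2}{\sqrt{y_k^2+z_k^2}+z_k}-2\ge c\sqrt k .\qquad∎$$

### B.2 Proof of Theorem 4.2

**(a)** The bound on $\liminf_kG_k$ follows from Lemma A.3. Summing (4) gives
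$$f(x_k)-f^*\le2\eta b^2\sigma\sqrt k+O(\log k).$$
Now use $G_k^2\le2nL(f(x_k)-f^*)$.

**(b)** Use (2) with $\xi=\omega x$ and $\omega=\sqrt{D_0/6}$. Put
$$\gamma=\frac\delta{1000},\qquad Z_i=4^i,\qquad H_i=\frac{\gamma\omega Z_i}{\|\chi'\|_\infty},\qquad W_i=\sqrt{\frac{\|\chi''\|_\infty H_i}L},$$
$$f(x)=\sum_{i\ge i_0}H_i\,\chi\Big(\frac x{Z_i}-1\Big)\Big[1-\chi\Big(\frac{x-2Z_i}{W_i}\Big)\Big].$$
Choose $i_0$ so that $W_i\le Z_i$ for $i\ge i_0$. Then the terms have disjoint supports, $f\ge0$, $|f''|\le L$ and $f'\le\gamma\omega$. Lemma A.4(a) gives $x_k\ge\gamma S_k-O(1)$.

For each large $i$, some $x_k$ lies in the middle third of $[2Z_i,2Z_i+W_i]$. There $Z_i\ge x_k/3$, so
$$G_k^2\ge\frac{H_i^2}{W_i^2}\ge\frac{L\gamma\omega\,(\gamma S_k-O(1))}{3\|\chi'\|_\infty\|\chi''\|_\infty}.$$
Since $S_k\sim2\eta\sqrt k$, this proves (b).

**(c)** We prescribe the gradients first and then interpolate them. Let
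$$\tau(S)=\sum_{i\ge1}\max\big(0,\,2^{i/2}-|S-2^{2^i}|\big).$$
This function is 1-Lipschitz. Its $i$-th tent has area $2^i$, so $\int_0^S\tau=O(\log S)$. For a parameter $\alpha\in(0,1]$, define
$$q_k=\alpha(\eta_k+\tau(S_k)),\quad v_k=\beta_2v_{k-1}+\delta q_k^2,\quad\ell_k=\frac{\eta_kq_k}{\sqrt{v_k}},\quad x_{k+1}=x_k+\ell_k .$$

We have $q_k\ge\alpha\eta_k$ and $|q_{k+1}-q_k|\le2\alpha\eta_k$. The argument of Lemma A.1 gives $\sqrt{v_k}\le q_k+C_1\alpha\eta_k$ for large $k$, with $C_1$ independent of $\alpha$. Hence, for large $k$,
$$c_1\eta_k\le\ell_k\le\delta^{-1/2}\eta_k,\qquad c_1=1/(1+C_1).$$
In particular $x_k\to\infty$.

On $[x_k,x_{k+1}]$, let $f'$ be the linear interpolation of $-q_k$ and $-q_{k+1}$, plus the distance to the nearer endpoint. To the left of $x_1$ put $f'=-q_1$. Then $f'$ is Lipschitz, and $(x_k)$ is the RMSprop trajectory on $f$. For large $k$,
$$f(x_{k+1})-f(x_k)=\frac{\ell_k^2}4-\ell_k\frac{q_k+q_{k+1}}2\ge\frac{c_1^2\eta_k^2}4-\frac\alpha{\sqrt\delta}\big(2\eta_k^2+\eta_k\tau(S_k)\big).$$

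Now $\sum_{i<k}\eta_i^2\sim\eta^2\log k$, and $\sum_{i<k}\eta_i\tau(S_i)=O(\log k)$ independently of $\alpha$. For small $\alpha$ we therefore get $f(x_k)\to\infty$. Between consecutive iterates $f$ varies by $o(1)$, so $f$ is bounded below. Assumption 1.1 holds with $D_1=1$ and $D_0=0$.

Finally, when $S_k$ is closest to $2^{2^i}$, we have $G_k=q_k\ge\alpha(2^{i/2}-o(1))$. This has order $\sqrt{\log k}$. ∎

## C Proofs for convex objectives

### C.1 Gradient growth along a descent path

**Lemma C.1.** *Let $f$ be convex and differentiable on $\mathbb R^d$, and let $\kappa\in(0,1]$. Let $u_0,\dots,u_T$ be points whose gradient norms $\Gamma_t=\|\nabla f(u_t)\|$ are positive and satisfy*
$$f(u_t)-f(u_{t+1})\ge\kappa\,\Gamma_t\|u_{t+1}-u_t\|,\qquad\Gamma_{t+1}\le2\Gamma_t .$$
*Then $\Gamma_T\le K\Gamma_0$, where $K=K(\kappa,d)=2(16/\kappa^2)^{(1+8/\kappa)^d}$.*

*Proof.* Put $r=16/\kappa^2$ and $J=\lfloor(1+8/\kappa)^d\rfloor$, and suppose that $\Gamma_T>2r^J\Gamma_0$.

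For $i=0,\dots,J$, let $t_i$ be the smallest index such that $\Gamma_t\ge r^i\Gamma_0$ for all $t\in[t_i,T]$. The $t_i$ are non-decreasing, and
$$r^i\Gamma_0\le\Gamma_{t_i}\le2r^i\Gamma_0 .$$
Write
$$g_i=\nabla f(u_{t_i}),\qquad y_i=u_{t_i}-u_T,\qquad\Delta_i=f(u_{t_i})-f(u_T).$$
We have $y_i\ne0$ because $\Gamma_{t_i}<\Gamma_T$. Summing the descent hypothesis from $t_i$ to $T$, and then using convexity, gives
$$\frac\kappa2\|g_i\|\|y_i\|\le\Delta_i\le\langle g_i,y_i\rangle. \tag{8}$$

For $j>i$ we have $\Delta_j\le\Delta_i$. Convexity at $u_{t_j}$ and (8) give
$$\langle g_j,y_i\rangle=\langle g_j,y_i-y_j\rangle+\langle g_j,y_j\rangle\le\Delta_i-\Delta_j+\frac2\kappa\Delta_j\le\frac2\kappa\Delta_i\le\frac2\kappa\|g_i\|\|y_i\| .$$

Denote normalized vectors by hats. Since $\|g_i\|/\|g_j\|\le2/r$, we obtain $\langle\hat g_j,\hat y_i\rangle\le\kappa/4$. On the other hand, (8) gives $\langle\hat g_i,\hat y_i\rangle\ge\kappa/2$.

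So $\hat g_0,\dots,\hat g_J$ are $J+1$ unit vectors at mutual distance at least $\kappa/4$. By comparing volumes, there are at most $(1+8/\kappa)^d$ such vectors. This is a contradiction. ∎

### C.2 Proof of Theorem 4.3

Let $R>0$ with $R\ge4b\sigma$. Suppose that for some $\kappa\in(0,1]$ and all large $k$,
$$G_k\ge R\quad\Longrightarrow\quad\tfrac12\Phi(G_k)\ge\kappa\,G_k\|U_k\|. \tag{9}$$
By Lemma A.3, $G_k<R$ infinitely often. Also $|G_{k+1}-G_k|\to0$. So each late maximal stretch of epochs with $G_k\ge R$ starts with a gradient norm at most $2R$, and $G_{k+1}\le2G_k$ along it. By (5) and (9), Lemma C.1 applies to every initial segment of the stretch. Hence
$$\limsup_kG_k\le2K(\kappa,d)\,R .$$

It remains to verify (9). For large $k$ we have $\|U_k\|\le M$, where $M$ is chosen as follows.

- The value $M=n\sqrt{d/\delta}$ is always valid.
- If $\epsilon>0$, or under the hypothesis of (b), we may take $M=2n\sqrt d$. Indeed, Lemma A.2 gives $|U_{k,l}|\le n+5n^2\delta\le2n$ when $s_l(x_k)\ge C_0\eta_k$. Under (b) this covers every coordinate. If $\epsilon>0$, the remaining coordinates have $U_{k,l}=O(\eta_k)$.

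Consequently,
$$aG_k\ge\sigma\quad\Longrightarrow\quad\tfrac12\Phi(G_k)\ge\frac{G_k}{8a}\ge\frac{G_k\|U_k\|}{8aM}. \tag{10}$$

**(a)** Take any $R>\sigma/a$. Then $R\ge4b\sigma$ by (3), and (10) gives (9) with $\kappa=1/(8aM)\le1$. Letting $R$ decrease to $\sigma/a$ proves (a).

**(b)** Since $f$ is bounded below, $\inf\|\nabla f\|=0$. The hypothesis and (1) therefore force $\sigma>0$. Take $R=4b\sigma$. For $G_k\ge R$, Lemma A.2 gives
$$\|U_k\|\le\frac{G_k}{s_*}+b\le G_k\Big(\frac1{s_*}+\frac1{4\sigma}\Big).$$
If $aG_k\le\sigma$, it follows that
$$\tfrac12\Phi(G_k)\ge\frac{G_k^2}{8\sigma}\ge\frac{G_k\|U_k\|}{8\sigma/s_*+2}.$$
Together with (10), this proves (9) with $1/\kappa=\max(16an\sqrt d,\ 8\sigma/s_*+2)$. As $R=20n^2\sqrt d\,\delta\sigma$, part (b) follows. ∎

### C.3 Proof of Theorem 4.4

We view the coordinates as runners on a track. The gradient is carried by whichever runner is last, and runners with larger indices carry larger gradients. Noise slows each runner on part of every lap. We arrange these parts so that runners $2,3,\dots,d$ fall behind in turn.

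**Parameters.** Put
$$\Lambda=8(d+1),\qquad\gamma=\frac\delta{1000},\qquad\theta_2=500\,d\delta,\qquad\theta_l=\sqrt{\frac{\theta_{l-1}}\Lambda}\quad(3\le l\le d).$$
By hypothesis $\Lambda\theta_2\le1$. Since $\Lambda\theta_l=(\Lambda\theta_2)^{2^{2-l}}$, we have $\theta_2\le\theta_l\le1/\Lambda$. Also put
$$\omega=\frac{\gamma^2}{\Lambda\theta_2^2},\quad B=\log\frac1\gamma,\quad W=2B+12,\quad P=(d+1)W,\quad\epsilon_0=\frac{\omega\theta_2e^{-P-1}}{3d}.$$
Then $\omega$ has order $d^{-3}$, and $\epsilon_0\le\omega\le1/d$.

**The problem.** The positions of the runners are $p_1=\gamma x_1$ and $p_l=-\omega\theta_lx_l$ for $l\ge2$, where in this paragraph $x_l$ denotes the $l$-th coordinate of $x$. Define
$$f(x)=\log\Big(1+\sum_{l=2}^de^{p_1-p_l}\Big),\qquad\pi_l=\frac{e^{-p_l}}{\sum_{i=1}^de^{-p_i}} .$$
The function $f$ is convex and non-negative, with bounded Hessian. Its partial derivatives are
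$$\partial_1f=\gamma(1-\pi_1)\le\gamma,\qquad\partial_lf=\omega\theta_l\pi_l\quad(l\ge2).$$
For $l\ge2$, choose a smooth $P$-periodic function $\omega_l$ with values in $[0,\omega]$. Let it equal $\omega$ on the *noisy stretch* $[0,lW-2]$ and $0$ on the *clear stretch* $[lW-1,P-2]$. Use (2) with
$$\xi(x)=x_1+\sum_{l=2}^d\int_0^{x_l}\omega_l(-\omega\theta_lu)\,du .$$
Then $\partial_l\xi=\omega_l(p_l)$ for $l\ge2$, and $\|\nabla\xi\|^2\le2$. So Assumption 1.1 holds with $D_0=12$.

**Speeds.** We measure the speed of $p_l$ in the time $S_k$. Fix one $N$ that is large enough for all uses of Lemma A.4. For large $k$, the following statements hold. The first two concern the block of $N$ epochs starting at $k$, and the last two concern epoch $k$.

1. *Runner 1 advances at speed at least $\gamma^2=\Lambda\omega\theta_2^2$.* This is Lemma A.4(a).

2. *In a noisy stretch, runner $l\ge2$ advances at speed at most $2\omega\theta_l^2$. It retreats if it is at least $B$ ahead of another runner.* The first claim is Lemma A.4(b). For the second, $\pi_l\le e^{-B}=\gamma$, so Lemma A.4(a) applies.

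3. *In a clear stretch, runner $l\ge2$ advances at speed at least $\omega\theta_l$, provided that it is at most $P+1$ ahead of the last runner.* Here $s_l=\partial_lf/3\ge\epsilon_0$, so Lemma A.2 gives $U_{k,l}\ge3/2-45\delta\ge1$.

4. *A runner $l\ge2$ within distance 1 of the last runner advances at speed at least $\omega\theta_l\delta$.* Here $\pi_l\ge1/(ed)$ and $s_l+\epsilon\le3\omega$, so Lemma A.2 gives $U_{k,l}\ge\theta_2/(3ed)-45\delta\ge\delta$.

Positions change by $o(1)$ within a block. By statements 1 and 4, $\min_lp_l$ advances over every late block at a speed bounded away from zero. It therefore tends to infinity, and it never falls back by more than $o(1)$.

**One lap.** Fix a large multiple of $P$ and measure all positions from it. For $2\le l\le d$, define:

- $k_l'$, the first epoch at which $p_l\ge(l-1)W+B+1$;
- $k_l$, the first epoch at which $p_l\ge lW-3$.

We claim that runner $l-1$ reaches $P-3$ by epoch $k_l$, and stays above $P-4$ afterwards.

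First, at epoch $k_l'$ every runner is at position at least $(l-1)W$. Otherwise, at epoch $k_l'-N$, runner $l$ was in its noisy stretch and more than $B$ ahead of some runner. By statement 2 it would have retreated over the following block, contradicting the minimality of $k_l'$. It follows that from epoch $k_l'$ on, every runner stays above $(l-1)W-1$.

Between $k_l'$ and $k_l$, runner $l$ therefore remains in its noisy stretch. It covers a distance of at least $W-B-4-o(1)>W/2+1$. By statement 2,
$$S_{k_l}-S_{k_l'}\ge\frac W{4\omega\theta_l^2}.$$

During this time, runner $l-1$ advances at speed at least $\Lambda\omega\theta_l^2$ for as long as it is below $P-2$. For $l=2$ this is statement 1. For $l\ge3$ it is statement 3, because $\theta_{l-1}=\Lambda\theta_l^2$. At that speed it would cover $\Lambda W/4-o(1)=2P-o(1)$, so it reaches $P-3$ by epoch $k_l$. The same two statements prevent it from returning below $P-4$. This proves the claim.

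The claim implies $k_2\le\dots\le k_d$. At epoch $k_d$, runners $1,\dots,d-1$ are therefore above $P-4$, while $p_d=dW-3+o(1)<P-4$. So runner $d$ is last and $\pi_d\ge1/d$. Hence
$$G_{k_d}\ge\frac{\omega\theta_d}d=\frac{\omega}{d\Lambda}(\Lambda\theta_2)^{2^{2-d}}\ge c\,d^{-5}\delta^{\,2^{2-d}} .$$
This happens in every sufficiently late lap, which proves the theorem. ∎
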